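# PARTIAL INVERSE SPANNING TREE PROBLEMS: A REDUCTION FROM MIN UNCUT AND A SUBLOGARITHMIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given an undirected network with cost vector $c$ and a forest $F$ of $k$ arcs, the partial inverse spanning tree problem is to find a cost vector $d$, as close to $c$ as possible in the weighted $L_1$ norm, under which some minimum spanning tree contains $F$. The problem is polynomially solvable when $F$ is a spanning tree. We show that a constant-factor approximation algorithm for general $F$, even with unit weights, would approximate the optimal value of Min UnCut within a constant factor. Hence no such algorithm exists if the Unique Games Conjecture holds and P ≠ NP. Either of two recent preprints, one on that conjecture and one on Min UnCut, reduces the assumption to P ≠ NP. We then develop a randomized polynomial-time algorithm with expected approximation ratio $O(\log k/\log\log k)$. For the version in which costs may only increase, we also obtain expected ratio $O(1/\varepsilon)$ in time $\exp(O(k^\varepsilon))$ times a polynomial, for each fixed $\varepsilon\in(0,1]$. Finally, we extend the reduction and the polynomial-time algorithm to the weighted Hamming distance and to weighted $L_p$ norms with fixed integer $p$.

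## 1. INTRODUCTION

Let $G=(N,A)$ be a connected undirected network with $n$ nodes, $m$ arcs, estimated arc costs $c_a$, and nonnegative arc weights $w_a$. Let $F$ be a forest of $k$ *required* arcs. We call a cost vector $d$ *feasible* if some minimum spanning tree under $d$ contains $F$. The *partial inverse spanning tree problem* asks for a feasible $d$ of least *deviation* $\sum_a w_a|d_a-c_a|$. In its *increase-only version* we also require $d\ge c$.

Sokkalingam, Ahuja and Orlin [1996] introduced the case in which $F$ is a spanning tree, and proposed the least deviation as a measure of how far a solution is from optimality. They solved the problem through assignment and transportation problems. Ahuja and Orlin [2000] and Hochbaum [2003] gave faster algorithms. Often, however, only part of a decision is observed or prescribed. It is then natural to ask whether the same measure can still be computed, at least to within a constant factor.

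Lai and Orlin [2003] studied partial inverse problems with one required element, and Grüne et al. [2026] review the later literature. For spanning trees, Cai, Duin, Yang and Zhang [2008] solved the version in which costs may only decrease. Li, Zhang and Du [2018] showed that the increase-only version is APX-hard. Li, Zhang, Yang, Zhang and Du [2020] approximated that version within a factor $k$, and also considered changes in both directions. (The last two papers use maximum spanning trees.) Bérczi, Mendoza-Cadena and Soto [2025] classified related matroid problems as polynomial or NP-hard. We know of no published ratio that is sublinear in $k$, and of no result excluding a constant ratio. A constant ratio might well have been expected. When all required arcs have the same cost, the increase-only version is a subset feedback edge set problem, which Even, Naor, Schieber and Zosin [2000] approximate within a factor 2.

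Our first result shows that a constant ratio for the partial inverse spanning tree problem would give a constant ratio for the value of Min UnCut. In Min UnCut we color the vertices of a multigraph with two colors so as to minimize the number of monochromatic edges. Under the Unique Games Conjecture of Khot [2002], its value is NP-hard to approximate within any constant (Khot, Kindler, Mossel and O'Donnell [2007]). The preprints OpenAI [2026a, 2026b] announce a proof of that conjecture and a separate unconditional proof of the hardness of Min UnCut. Our reduction does not depend on either preprint.

The main step of the reduction shows that one cannot choose, in a way that is stable under small changes of a Boolean function, an index between its first and last relevant variables. This resembles the interior point problem of Bun, Nissim, Stemmer and Vadhan [2015]. Our use of Ramsey's theorem follows an idea of Alon, Livni, Malliaris and Moran [2019].

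Our second result is a randomized polynomial-time algorithm with expected ratio $O(\log k/\log\log k)$. It groups the required arcs by the capacities of their minimum cuts, and loses only a constant factor on each group. It uses the multiflow theorem of Lovász [1976] and Cherkassky [1977], a labeling relaxation in the manner of Călinescu, Karloff and Rabani [2000] and Kleinberg and Tardos [2002], and the local ratio method of Bar-Yehuda and Even [1985]. We do not determine where the best possible ratio lies between our two bounds.

Section 2 states the optimality conditions, and Section 3 gives the reduction. Section 4 transforms the problem, with the new costs of the required arcs held fixed, into a sequential cut problem. Section 5 approximates that problem. Section 6 shows how to choose the costs of the required arcs, and Section 7 considers other measures of deviation.

## 2. OPTIMALITY CONDITIONS

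We assume that costs are integers and weights are rational. By adding pendant required arcs we may assume that $k\ge4$. Logarithms are to base 2. We write OPT for the least deviation and $\mathcal C$ for the set $\{c_a:a\in A\}$. We call an arc *ordinary* if it is not required.

**Property 1.** *A vector $d$ is feasible if and only if no cycle contains a required arc that is strictly more costly under $d$ than every ordinary arc of the cycle.*

**Proof.** Suppose that a minimum spanning tree contains $F$. A cycle through $f\in F$ crosses the fundamental cut of $f$ in a second arc. This is a nontree arc, so it is ordinary and costs at least $d_f$. Conversely, run Kruskal's algorithm and break ties in favor of required arcs. If it rejects a required arc, that arc closes a cycle of the excluded kind. ♦

**Property 2.** *(a) Replacing $d_a$ by $\min\{d_a,c_a\}$ on required arcs and by $\max\{d_a,c_a\}$ on ordinary arcs preserves feasibility and does not increase the deviation. (b) Applying one nondecreasing function to all entries of $d$ preserves feasibility. (c) Some optimal vector $d^*$ has all its entries in $\mathcal C$, with $d^*\le c$ on required arcs and $d^*\ge c$ on ordinary arcs.*

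**Proof.** Parts (a) and (b) follow from Property 1. For (c), truncate an optimal vector to $[\min\mathcal C,\max\mathcal C]$ and draw $\xi$ uniformly from $(0,1)$. Move each entry lying between consecutive values $u<v$ of $\mathcal C$ to $v$ if it exceeds $u+\xi(v-u)$, and to $u$ otherwise. The result is feasible by (b). Since $|d_a-c_a|$ is linear on $[u,v]$, the expected deviation is unchanged. Now apply (a). ♦

## 3. TRANSFORMATION FROM THE MIN UNCUT PROBLEM

We first show that the partial inverse problem can express a cut problem on a tree of scenarios. We then prove two lemmas on Boolean functions and use them to encode Min UnCut in such a tree.

### Scenario Trees

A *scenario tree* on a set $U$ is a rooted tree whose leaves all have the same depth $D\ge1$. We call its vertices *states*. Each state other than the root has a pair of distinct elements of $U$, and each leaf has a weighted graph on $U$. A *cut* is a map $S:U\to\{\pm1\}$.

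A *policy* assigns to each nonroot state a cut that separates its pair. It pays for an arc of a leaf graph, once, if some cut on the path from the root to that leaf separates the ends of the arc. Its *cost* is the total weight paid over all leaves. A policy is *constant* if it uses the same cut at every state.

**Lemma 1.** *Fix integers $\rho,D\ge1$. Suppose that the partial inverse spanning tree problem, or its increase-only version, has a polynomial-time $\rho$-approximation algorithm on simple graphs with unit weights. Given a scenario tree of depth $D$ with integer weights and an integer $P$, all in unary, such that some constant policy costs at most $P$, we can find a policy of cost at most $8\rho P$ in polynomial time.*

**Proof.** Let $M=2D$ and $\Delta=2\rho DM^DP$. Starting at the root, replace each child of each state by $M$ copies of its subtree, and continue recursively. Each original leaf then has $M^D$ copies. The network has a node $(\alpha,u)$ for each state $\alpha$ of the enlarged tree and each $u\in U$. Its arcs are as follows.

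(i) If $\alpha$ has depth $h\ge1$ and parent $\alpha'$, then for each $u$ a *vertical* arc of cost $2D-h$ and weight $3\Delta+1$ joins $(\alpha,u)$ to $(\alpha',u)$. This arc is required exactly when $u$ belongs to the pair of $\alpha$.

(ii) The nodes of each leaf carry the graph of that leaf, with the given weights and with cost 0. We omit arcs of weight zero.

(iii) A path of arcs of cost $2D$ and weight 1 connects the nodes of the root.

The vertical arcs form a forest, so the required arcs do too.

Let $S$ be the cut of the constant policy, and raise to $2D$ each leaf arc that $S$ cuts. Consider a required arc $f$ from $(\alpha,s)$ to the parent of $\alpha$. Take the set of nodes $(\beta,u)$ with $\beta$ in the subtree of $\alpha$ and $S(u)=S(s)$. Every arc other than $f$ that leaves this set is ordinary and costs at least as much as $f$. By Property 1 the new vector is feasible. Hence $\mathrm{OPT}\le2DM^DP$.

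To apply the assumed algorithm, replace each ordinary arc of weight $w$ by $w$ internally disjoint paths of two ordinary arcs. Replace each required arc of weight $w$ by a path of $w$ required arcs. New arcs inherit the old costs. The vector just constructed carries over with the same deviation, by raising one arc on each relevant path.

In the other direction, apply Property 2(a) to the output of the algorithm. Give each required arc the largest cost on its path. Give each ordinary arc the minimum, over its paths, of the larger cost on the path. This does not increase the deviation, and a cycle violating Property 1 would lift to such a cycle in the unit-weight network. We thus obtain a feasible $d$ of deviation at most $\Delta$.

No vertical arc changes by more than $1/3$. Let $X$ be the set of leaf arcs with $d_a\ge D/2$; then $w(X)\le4\rho M^DP$. For a state $\alpha$, let $G_\alpha$ be the graph on $U$ formed by the arcs outside $X$ in all leaves of its subtree. Call $\alpha$ *good* if its pair is disconnected in $G_\alpha$.

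Among the $M$ copies of a child at depth $h$, at most one fails to be good. Otherwise the four required arcs of two failing copies, together with paths through their subtrees, form a cycle. These four arcs cost at least $2D-h-1/3$. Every other arc of the cycle costs at most $2D-h-1/2$. This contradicts Property 1.

Now select one good copy of each original nonroot state, as a child of the selected copy of its parent. By induction on the height, choosing the best of at least $M-1$ good copies each time, the selected leaves contain arcs of $X$ of total weight at most
$$w(X)/(M-1)^D\le 2w(X)/M^D\le8\rho P.$$
At each selected state $\alpha$, use the cut given by the component of $G_\alpha$ containing one member of its pair. This policy pays only for arcs of $X$. ♦

### Stable Choices for Boolean Functions

A function $\varphi:\{\pm1\}^L\to\{\pm1\}$ is *odd* if $\varphi(-x)=-\varphi(x)$. Its *support* $\operatorname{supp}\varphi$ is the set of indices of the variables on which it depends, and is nonempty. We write $\operatorname{dist}(\varphi,\psi)$ for the fraction of points at which two functions differ.

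**Lemma 2.** *Let $K\ge2$. Suppose that $q$ assigns a probability vector on $\{1,\dots,K\}$ to each odd function of $K$ variables. Suppose also that $q_i(\varphi)\le\delta$ whenever $i\notin\operatorname{supp}\varphi$, and that $\|q(\varphi)-q(\psi)\|_1\le2C\operatorname{dist}(\varphi,\psi)$ for all $\varphi,\psi$. Then $1\le K\delta+C\sqrt{2/K}$.*

**Proof.** Let $s_1,\dots,s_K$ be independent exponential variables of mean 1, and let $\varphi_s(x)=\operatorname{sign}\langle s,x\rangle$. Each of the $2^{K-1}$ pairs $\pm x$ defines a *wall* $\{s>0:\langle s,x\rangle=0\}$. At a point on exactly one wall, the functions on the two sides differ only at $\pm x$. If $J_i$ denotes the absolute change in $q_i$ across the wall at that point, then
$$\sum_i J_i\le 2C\cdot2^{1-K}.\tag{1}$$

Fix $i$ and all coordinates except $s_i$. Almost surely, $\varphi_s$ does not depend on $x_i$ when $s_i$ is small enough, and the walls are met one at a time as $s_i$ grows. A wall met at $s_i=\sigma$ is passed with probability $e^{-\sigma}$. Therefore
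$$\mathbb E\,q_i(\varphi_s)\le\delta+\sum_{\pm x}\int J_i\,d\mu_x,\tag{2}$$
where $\mu_x$ is the measure on the wall with density $\exp(-\sum_js_j)$ relative to Lebesgue measure in the coordinates other than $i$.

Since all $|x_j|$ equal 1, the measure $\mu_x$ is the same for every $i$. Its total mass is the density of $\langle s,x\rangle$ at zero. The characteristic function of this sum has modulus $(1+t^2)^{-K/2}$, so Fourier inversion bounds the mass by
$$\frac1{2\pi}\int_{-\infty}^{\infty}\frac{dt}{1+Kt^2/2}=\frac1{\sqrt{2K}}.$$
Summing (2) over $i$ and using (1) proves the lemma. ♦

An *interior rule* $T$ assigns to each odd function $\varphi$ of $L$ variables an integer with
$$\min\operatorname{supp}\varphi\le T(\varphi)\le\max\operatorname{supp}\varphi.$$

**Lemma 3.** *For each positive integer $C$ there are an integer $L$ and rational weights $\omega(\varphi,\psi)\ge0$ on the unordered pairs of distinct odd functions of $L$ variables such that $\sum\omega(\varphi,\psi)\operatorname{dist}(\varphi,\psi)=1$, and every interior rule $T$ satisfies*
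$$\sum_{T(\varphi)\ne T(\psi)}\omega(\varphi,\psi)\ge C.$$

**Proof.** Let $K=8C^2$, $\delta=1/(4K)$ and $E=2^{2^K}$. Take $L$ sufficiently large in terms of these numbers, and suppose that no such weights exist. By linear programming duality there is a random interior rule $T$ with
$$\Pr[T(\varphi)\ne T(\psi)]\le C\operatorname{dist}(\varphi,\psi)\quad\text{for all }\varphi,\psi.\tag{3}$$

Let $Y$ be a set of at most $K$ indices. Call an interval $[a,b]$ disjoint from $Y$ *heavy for $Y$* if $\Pr[a\le T(\varphi)\le b]>\delta$ for some odd $\varphi$ with support $Y$. At most $E$ functions have support $Y$. Thus any family of disjoint intervals that are heavy for $Y$ has fewer than $E/\delta$ members.

For each $r\le K$, color every set $\{y_1<\dots<y_{r+2}\}$ of indices by the list of positions $j$ for which $[y_j,y_{j+1}]$ is heavy for the other $r$ elements. Ramsey's theorem gives a set $R$ of $K+2E/\delta$ indices on which each of these $K$ colorings is constant.

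All the resulting lists are empty. For if position $j$ appears in the list for $r$, let $Y$ consist of the $j-1$ smallest and the $r-j+1$ largest members of $R$. Pairing off the members in between gives $E/\delta$ disjoint intervals that are heavy for $Y$, which is impossible.

Choose $a_0<t_1<a_1<\dots<t_K<a_K$ in $R$. For an odd function $\varphi$ of $K$ variables, let $\hat\varphi(x)=\varphi(x_{t_1},\dots,x_{t_K})$ and define
$$q_i(\varphi)=\Pr[a_{i-1}\le T(\hat\varphi)<a_i].$$
Since $T$ is interior, $q(\varphi)$ is a probability vector. Since the lists are empty, $q_i(\varphi)\le\delta$ when $i\notin\operatorname{supp}\varphi$. Inequality (3) supplies the last hypothesis of Lemma 2, which now gives the contradiction $1\le\frac14+\frac12$. ♦

### The Reduction

Suppose that a $\rho$-approximation algorithm as in Lemma 1 exists. Let $C=65\rho$, take $L$ and $\omega$ from Lemma 3, and let $D$ be the number of odd functions of $L$ variables. Set
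$$\gamma=\frac1{2D^2L(1+DLC)}.$$
All of these quantities depend only on $\rho$.

Let $H$ be a Min UnCut instance with vertex set $V$, and let $\theta$ be a positive integer no larger than its number of edges. Let $Z=\{v,-v:v\in V\}$ be the set of *literals*. Each edge $uv$ gives two *links*, $\{u,-v\}$ and $\{-u,v\}$. For $S:Z\to\{\pm1\}$, let $\beta(S)$ be the number of links cut by $S$, divided by $2\theta$. If $S(-v)=-S(v)$ for all $v$, we call $S$ *consistent*. A consistent $S$ is a coloring of $H$ with $\theta\beta(S)$ monochromatic edges.

Let $\nu$ be a positive probability distribution on $Z$ with $\nu(-v)=\nu(v)$, and define
$$\operatorname{sep}(S)=\Pr_{y\sim\nu}[S(y)\ne S(-y)].$$
For $z\in Z^L$, write $\nu(z)=\prod_i\nu(z_i)$, and let $z^{i\to y}$ be $z$ with its $i$th entry replaced by $y$.

We build a scenario tree from $H$ and $\nu$. The set $U$ consists of symbols $[\varphi,z]$ with $\varphi$ odd and $z\in Z^L$. We identify $[\varphi,z]$ and $[\varphi,z']$ when $z$ and $z'$ agree on $\operatorname{supp}\varphi$.

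List the odd functions as $\varphi_1,\dots,\varphi_D$ so that $j_h=\max\operatorname{supp}\varphi_h$ is nondecreasing, and let $j_0=0$. The states at depth $h$ are the sequences $(z_1,\dots,z_{j_h})$. For $h\ge1$, the parent of such a state is its prefix of length $j_{h-1}$ at depth $h-1$, and its pair is $\{[\varphi_h,z],[\varphi_h,-z]\}$. The leaves are the vectors $z\in Z^L$. The graph of leaf $z$ has two kinds of arcs.

(i) For each pair $\{\varphi,\psi\}$, one arc joins $[\varphi,z]$ to $[\psi,z]$ and another joins $[\varphi,-z]$ to $[\psi,-z]$. Each has weight $\nu(z)\omega(\varphi,\psi)$.

(ii) For each $\varphi$, each $i\in\operatorname{supp}\varphi$ and each link $\{z_i,y\}$, an arc of weight $\nu(z)/(4\theta DL\,\nu(z_i))$ joins $[\varphi,z]$ to $[\varphi,z^{i\to y}]$.

**Lemma 4.** *(a) If $H$ has a coloring with at most $\theta$ monochromatic edges, then some constant policy costs at most 4. (b) From any policy of cost less than $C/2$ we can find, in polynomial time, a map $S:Z\to\{\pm1\}$ with*
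$$\operatorname{sep}(S)>\gamma(1+\beta(S)).\tag{4}$$

**Proof.** (a) Let $S$ be consistent with $\beta(S)\le1$. The cut $[\varphi,z]\mapsto\varphi(S(z_1),\dots,S(z_L))$ separates every pair. For $z$ drawn from $\nu$, the signs $S(z_i)$ are uniform and independent. Hence the arcs of the first kind contribute $2\sum\omega(\varphi,\psi)\operatorname{dist}(\varphi,\psi)=2$. An arc of the second kind is cut only if its link is cut by $S$. Each of the at most $DL$ choices of $(\varphi,i)$ therefore contributes at most $\beta(S)/(DL)$.

(b) Let $S_{h,z}$ be the cut used at depth $h$ on the path to leaf $z$. It depends only on $z_1,\dots,z_{j_h}$. For $\varphi$ with $\min\operatorname{supp}\varphi>j_h$ and for $i\in\operatorname{supp}\varphi$, call the map
$$y\mapsto S_{h,z}([\varphi,z^{i\to y}])$$
a *slice*. It does not depend on $z_i$. There are polynomially many slices, and we test them all. Suppose that none satisfies (4).

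Fix $h,\varphi,i$ as above and draw $z$ from $\nu$. Among the arcs of the second kind for $(\varphi,i)$, those cut at depth $h$ have total weight $\mathbb E\,\beta(\text{slice})/(DL)$. Thus $\mathbb E\,\beta(\text{slice})\le DLC$, and so
$$\mathbb E\operatorname{sep}(\text{slice})\le\gamma(1+DLC).$$
The left side is the probability that negating $z_i$ moves $[\varphi,z]$ across $S_{h,z}$.

Negate the coordinates in $\operatorname{supp}\varphi$ one at a time. This changes neither the distribution of $z$ nor the cut $S_{h,z}$. Hence $S_{h,z}$ separates $[\varphi,z]$ from $[\varphi,-z]$ with probability at most $L\gamma(1+DLC)=1/(2D^2)$. With probability at least $1/2$, no such separation occurs for any $h$ and $\varphi$ with $\min\operatorname{supp}\varphi>j_h$.

Fix a leaf $z$ for which none occurs. For each $\varphi$, let $h$ be the first depth at which $S_{h,z}$ separates $[\varphi,z]$ from $[\varphi,-z]$, and set $T(\varphi)=j_h$. The pair belonging to $\varphi$ ensures that $h$ exists and that $T(\varphi)\le\max\operatorname{supp}\varphi$. Our choice of $z$ gives $T(\varphi)\ge\min\operatorname{supp}\varphi$. So $T$ is an interior rule.

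If $T(\varphi)<T(\psi)$, some cut on the path separates $[\varphi,z]$ from $[\varphi,-z]$ but not $[\psi,z]$ from $[\psi,-z]$. It must cut one of the two arcs of the first kind for $\{\varphi,\psi\}$. By Lemma 3 the policy pays at least $C\nu(z)$ at this leaf. Its total cost is then at least $C/2$, a contradiction. ♦

We complete the reduction with the multiplicative weights method (see Arora, Hazan and Kale [2012]). Give each vertex of $H$ weight 1, and perform $J=\lceil4\log(2|V|)/\gamma\rceil$ rounds. In each round:

1. Let $\nu(\pm v)$ be proportional to the weight of $v$.
2. Apply Lemmas 1 and 4 to look for a map $S$ satisfying (4). If none is found, reject $H$.
3. Halve the weight of each $v$ with $S(v)\ne S(-v)$.

Accept $H$ if every round succeeds. Since $2^J$ is polynomial in $|V|$, the leaf weights become polynomially bounded integers after a common scaling. The procedure therefore runs in polynomial time.

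If $H$ has a coloring with at most $\theta$ monochromatic edges, every round finds a policy of cost at most $32\rho<C/2$, and we accept.

Conversely, suppose that we accept. By (4), each of the $J$ maps has $\operatorname{sep}(S)>\gamma$ and $\beta(S)<1/\gamma$. If the literals of a vertex are separated $j$ times, then $2^{-j}\le|V|(1-\gamma/2)^J$, and so $j\ge\gamma J/4$. Put the $J$ maps in random order, and give $v$ and $-v$ their signs under the first map that separates them. The result is consistent.

For a link $\{x,y\}$, consider the first map that separates $x$ from $-x$ or $y$ from $-y$. It is uniformly distributed among at least $\gamma J/4$ maps. Unless it cuts $\{x,y\}$ or $\{-x,-y\}$, it separates both pairs and gives $x$ and $y$ the same sign. The expected value of $\beta$ is therefore at most $2(J/\gamma)/(\gamma J/4)=8/\gamma^2$. Taking $\Gamma=8/\gamma^2$, we obtain our first theorem.

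**Theorem 1.** *For every constant $\rho$ there is a constant $\Gamma$ with the following property. A polynomial-time $\rho$-approximation algorithm for the partial inverse spanning tree problem, or for its increase-only version, on simple graphs with unit weights yields a polynomial-time algorithm that distinguishes Min UnCut instances of value at most $\theta$ from those of value greater than $\Gamma\theta$. In particular, if the Unique Games Conjecture holds and P ≠ NP, neither problem has a polynomial-time constant-factor approximation algorithm.*

With the main result of either OpenAI [2026a] or OpenAI [2026b], the assumption P ≠ NP suffices. By repeated runs, the same argument applies to randomized algorithms with a constant expected ratio, with NP ⊄ BPP in place of P ≠ NP.

## 4. TRANSFORMATION TO A SEQUENTIAL CUT PROBLEM

We now turn to algorithms. Suppose that a *target* cost $\tau_f\le c_f$ has been chosen for each required arc. Number the required arcs $f_1,\dots,f_k$ so that their targets satisfy $\tau_1\le\dots\le\tau_k$, breaking ties by a fixed rule.

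A *level function* is a map $\ell:A\to\{0,\dots,k\}$. Its *price* is $\sum_ap_a(\ell(a))$, where $p_a(0)=0$ and, for $i\ge1$,
$$p_a(i)=w_a\max\{0,\tau_i-c_a\}\ \text{ for ordinary }a,\qquad p_{f_j}(i)=\begin{cases}0&\text{if }i\le j,\\ \Phi&\text{if }i>j.\end{cases}$$
Here $\Phi=1+\sum_{a\notin F}p_a(k)$. Let $G_i$ be the graph on $N$ formed by the arcs with $\ell(a)<i$, so that $G_1\subseteq\dots\subseteq G_{k+1}=G$. We say that $\ell$ *serves* $i$ if the ends of $f_i$ lie in different components of $G_i$. We call these components the *sides* of $i$.

For $I\subseteq\{1,\dots,k\}$, the *sequential cut problem* is to serve every index in $I$ at the least price, which we denote by $\operatorname{opt}(I)$. The pointwise maximum of two level functions serves every index that either serves, and its price is at most the sum of theirs. We always combine solutions in this way.

The value $\lambda_i=\operatorname{opt}(\{i\})$ is the capacity of a minimum cut between the ends of $f_i$ under the capacities $p_a(i)$. We write $\lambda(I)=\sum_{i\in I}\lambda_i$.

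The *trivial* level function gives level $j$ to $f_j$ and level $k$ to every ordinary arc. Since $F$ is a forest, it serves all indices at a price below $\Phi$. Hence an optimal level function for any $I$ has $\ell(f_j)\le j$ for all $j$.

**Property 3.** *(a) A level function serving all indices yields a feasible $d$ that equals $\tau$ on $F$ and whose deviation on ordinary arcs is at most the price of the level function. (b) Let $d^*$ be an optimal vector and $I^*=\{i:d^*_{f_i}\ge\tau_i\}$. Then $\operatorname{opt}(I^*)\le\mathrm{OPT}$.*

**Proof.** (a) If $\ell(f_j)>j$ for some $j$, replace $\ell$ by the trivial function, which is cheaper. For ordinary $a$, set $d_a=\max\{c_a,\tau_{\ell(a)}\}$, with $\tau_0=-\infty$. Run Kruskal's algorithm, breaking ties in favor of required arcs in their given order. Every arc examined before $f_i$ belongs to $G_i$, so $f_i$ is accepted.

(b) Give level $j$ to $f_j$. Give each ordinary arc the largest level $i$ with $\tau_i\le d^*_a$. The price is at most OPT. For $i\in I^*$, a path in $G_i$ between the ends of $f_i$ would complete a cycle violating Property 1. ♦

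Fix an optimal level function $\ell$ for a set $I$. Define the *volume* of a node set $R$ by
$$\operatorname{vol}(R)=\sum_{v\in R}\ \sum_{a\ni v}p_a(\ell(a)).$$
Then $\operatorname{vol}(N)=2\operatorname{opt}(I)$. Every arc leaving a component of $G_i$ has level at least $i$. Hence both sides of each $i\in I$ have volume at least $\lambda_i$. Moreover, these two sides lie in one component of $G_{i+1}$.

**Lemma 5.** *(a) $\lambda(I)\le2\log(2k)\operatorname{opt}(I)$. (b) Let $R$ be a component of $G_t$, where $t\le k+1$, and let $\sigma>0$. At most $\operatorname{vol}(R)/\sigma$ indices $i\in I$ with $i<t$ have both sides contained in $R$ and of volume at least $\sigma$.*

**Proof.** (a) Charge $\lambda_i$ to the volume of a side of $i$ containing no more nodes of $F$ than the other side. Each time a node is charged, the number of nodes of $F$ in its component is positive and then at least doubles. So a node is charged at most $\log(2k)$ times.

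(b) Sum $\min\{\operatorname{vol}(Y),\sigma\}$ over the components $Y$ of $G_i$ inside $R$. This sum starts at no more than $\operatorname{vol}(R)$ and never increases with $i$. It falls by at least $\sigma$ at each index being counted. ♦

## 5. SOLVING THE SEQUENTIAL CUT PROBLEM

In this section we approximate $\operatorname{opt}(I)$ within a constant factor when the values $\lambda_i$, $i\in I$, are of comparable size. We begin with a sampling procedure that we use twice.

**Lemma 6.** *Suppose that each node $v$ is given a finite sequence of nonnegative numbers $a_1(v),a_2(v),\dots$. In polynomial time we can sample, for every node, a step at which it stops (possibly none), with these properties.*

*(a) Node $v$ stops at step $j$ only if $a_j(v)>0$.*

*(b) Node $v$ has stopped by step $j$ if $a_1(v)+\dots+a_j(v)\ge1$.*

*(c) For all $u$, $v$ and $J$, the probability that at some step $j\le J$ exactly one of $u$ and $v$ stops is at most $6\sum_{j\le J}|a_j(u)-a_j(v)|$.*

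**Proof.** Let $r_j(v)=\max\{0,1-a_1(v)-\dots-a_j(v)\}$. Draw independent uniform numbers $\xi_j\in(0,1)$, common to all nodes. Stop $v$ at the first $j$ with $\xi_j>(r_j(v)/r_{j-1}(v))^2$. Parts (a) and (b) are immediate, and $v$ survives step $j$ with probability $r_j(v)^2$.

For (c), let $\Delta$ denote the sum in the statement. Consider a step $j\le J$ that both nodes can reach. Let $r\le r'$ be their values of $r_{j-1}$, and let $a,a'$ be the corresponding values of $a_j$. Then $r'-r\le\Delta$. Both nodes reach step $j$ with probability at most $r^2$. Given that they do, exactly one stops there with probability at most
$$2\left|\min\{1,a/r\}-\min\{1,a'/r'\}\right|\le2\min\{1,a/r\}\,\frac{r'-r}{r'}+\frac{2|a-a'|}{r'}.$$
So the first disagreement occurs at step $j$ with probability at most $2\Delta\min\{r,a\}+2|a-a'|$. The quantity $\min\{r,a\}$ is the decrease $r_{j-1}-r_j$ for one of the two nodes, and these decreases total at most 2. Summing over $j$ gives $6\Delta$. ♦

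### Few Terminals

**Lemma 7.** *Consider an induced subgraph of $G$ and a set $I$ such that the arcs $f_i$, $i\in I$, lie in the subgraph and have at most $b$ ends in all. In time $b^{O(b)}$ times a polynomial, we can serve $I$ within this subgraph at an expected price of at most 72 times the minimum.*

**Proof.** Rounding levels down to $I\cup\{0\}$ loses nothing, so we may renumber $I$ as $\{1,\dots,r\}$, where $r<b$. Let $W$ be the set of ends, which we call *terminals*. Enumerate the chains $\Pi_1,\dots,\Pi_r,\Pi_{r+1}=\{W\}$ of partitions of $W$ in which $\Pi_i$ refines $\Pi_{i+1}$ and separates the ends of $f_i$. A chain is determined by a forest on $W$ with labeled edges, so there are $b^{O(b)}$ chains.

For each chain we solve a linear program. It assigns a probability distribution $x_v$ on $W$ to each node $v$, concentrated at $v$ if $v$ is a terminal. It minimizes
$$\sum_{a=uv}\ \sum_{i=1}^r\bigl(p_a(i)-p_a(i-1)\bigr)\,\varepsilon_i(u,v),\qquad \varepsilon_i(u,v)=\tfrac12\sum_{Y\in\Pi_i}|x_u(Y)-x_v(Y)|.\tag{5}$$

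Consider the chain induced on $W$ by an optimal level function. Label each terminal by itself. Label any other node by the least terminal in the first of its components in $G_1,\dots,G_r$ that contains a terminal, or by the least member of $W$ if none does. Two nodes in one component of $G_i$ then have labels in one class of $\Pi_i$. For this chain, therefore, (5) is at most the minimum price.

Take a chain minimizing (5). Let $m_i(v)$ be the largest $x_v$-mass of a class of $\Pi_i$. Apply Lemma 6 with the steps taken in the order $i=r,\dots,1$ and with
$$a_i(v)=3\bigl(m_{i+1}(v)-m_i(v)\bigr).$$
A node that survives step $i$ has $m_i(v)>2/3$. Whenever this inequality holds, let $Y_i(v)$ be the class attaining it. These classes are nested, and $Y_{r+1}(v)=W$. If $v$ stops at step $i$, label it by the least terminal of $Y_{i+1}(v)$. If it never stops, use $Y_1(v)$.

Give each arc the largest level $i$ at which $\Pi_i$ separates the labels of its ends, or level 0 if there is none. Along a path in the resulting $G_i$, the labels stay in one class of $\Pi_i$. A terminal never stops, and its label lies in its own class of $\Pi_1$. Hence all indices are served.

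It remains to show that $\Pi_i$ separates the labels of $u$ and $v$ with probability at most $72\varepsilon$, where $\varepsilon=\varepsilon_i(u,v)$. We may assume that $\varepsilon\le1/3$. For $j\ge i$ we have $|m_j(u)-m_j(v)|\le\varepsilon$, and $Y_j(u)=Y_j(v)$ whenever both are defined. Let $h$ be the largest $j\ge i$ with $\min\{m_j(u),m_j(v)\}\le2/3$, or let $h=i$ if there is none.

For $j>h$, the numbers $a_j(u)$ and $a_j(v)$ are three times the masses of the common set $Y_{j+1}\setminus Y_j$. These sets are disjoint unions of classes of $\Pi_i$. Hence
$$\sum_{j>h}|a_j(u)-a_j(v)|\le6\varepsilon,\qquad |a_h(u)-a_h(v)|\le6\varepsilon.$$
By Lemma 6, except with probability $72\varepsilon$, the two nodes either stop together or both survive step $h$. In the first case their labels are equal. In the second case $h=i$, and both labels lie in $Y_i$. ♦

### Candidate Sets

We will want to cut off groups of at most $b$ terminals without listing all such groups. Fix nonnegative arc capacities and a set $W$ of at most $2k$ terminals. For $S\subseteq W$, let $g(S)$ be the least capacity of the arcs leaving a node set $R$ with $R\cap W=S$.

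We use the following theorem of Lovász [1976] and Cherkassky [1977]. In an undirected network with terminals, there is a fractional packing of paths between distinct terminals in which, for every terminal, the total value of the paths ending there equals the minimum capacity of a cut separating it from the other terminals. Linear programming finds the amount sent between each pair.

**Lemma 8.** *In time $(b\log k)^{O(b)}$ times a polynomial, we can list subsets of $W$ of size at most $b$ such that every $S\subseteq W$ with $|S|\le b$ has a partition into listed sets $S_1,\dots,S_r$ with $\sum_jg(S_j)\le2g(S)$.*

**Proof.** We generate partitions of $W$, starting with the partition into singletons. Given a partition, contract each part to one terminal and apply the theorem. Let $\phi(Y,Y')$ be the amount sent between parts $Y$ and $Y'$, so that $\sum_{Y'}\phi(Y,Y')=g(Y)$. Call a pair of parts *strong* if
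$$\phi(Y,Y')>\max\{g(Y),g(Y')\}/(2b^2).$$
Each part belongs to at most $2b^2$ strong pairs.

Number the strong pairs consecutively. For each of the first $\lceil4b^3\log(2k)\rceil+1$ primes, and each residue modulo that prime, form a new partition by merging all the strong pairs whose numbers have that residue. Continue to depth $b$, and list every part of size at most $b$ that occurs. This takes the stated time.

Suppose that $S$ is a union of parts of some generated partition, and that the sum $\sigma$ of their $g$-values exceeds $2g(S)$. At most $g(S)$ units are sent between $S$ and $W\setminus S$. Hence the sum of $\phi$ over ordered pairs of parts inside $S$ exceeds $\sigma/2$. One such pair has $\phi>\sigma/(2b^2)$ and is therefore strong.

At most $2b^3$ other strong pairs meet $S$. Their numbers differ from that of the chosen pair by at most $(2k)^2$, so these differences have at most $4b^3\log(2k)$ prime factors in all. Some prime in our list divides none of them. For the appropriate residue, the chosen pair is the only merged pair that meets $S$. In that partition $S$ is a union of fewer parts. This can happen at most $b-1$ times, which proves the lemma. ♦

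### Cuts of Comparable Capacity

**Lemma 9.** *Let $B\ge2$ be an integer, and suppose that the values $\lambda_i$, $i\in I$, are positive and within a factor $B$ of one another. In time $(B\log k)^{O(B)}$ times a polynomial, we can serve $I$ at an expected price of at most $180\operatorname{opt}(I)$.*

**Proof.** Scale prices so that $1\le\lambda_i\le B$, and let $b=2B$. For each $t\le k$, let $W_t$ be the set of ends of the arcs $f_i$ with $i\in I$ and $i\le t$. Apply Lemma 8 to $W_t$ with capacities $p_a(t)$. For each listed set $S$, compute a node set $R$ attaining $g(S)$. We call $(R,t)$ a *region* and denote its capacity by $u_{R,t}$.

Let $e_i(R)$ be the number of ends of $f_i$ in $R$. We solve the following linear program, in which $y$ is indexed by the regions:

$$\text{Minimize }\ \sum_{i\in I}\lambda_ix_i+\sum_{(R,t)}u_{R,t}\,y_{R,t}\tag{6a}$$

subject to

$$x_i+\sum_{(R,t):\,t\ge i}e_i(R)\,y_{R,t}\ge1\ \text{ for each }i\in I,\qquad x,y\ge0.\tag{6b}$$

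We claim that its value is at most $6\operatorname{opt}(I)$. Fix an optimal level function, and call a node set *small* if its volume is less than $B$. Set $x_i=1$ when neither side of $i$ is small. By Lemma 5(b) with $R=N$ and $\sigma=B$, these variables contribute at most $2\operatorname{opt}(I)$.

Call $(Y,t)$ a *block* if $Y$ is a small component of $G_t$, and either $t=k$ or the component of $G_{t+1}$ containing $Y$ is not small. The node sets of different blocks are disjoint. Every small side of an index $i$ lies in a block $(Y,t)$ with $t\ge i$.

For a block $(Y,t)$, an arc $f_i$ with $i<t$ that meets $Y$ has both ends in $Y$. By Lemma 5(b) with $\sigma=1$, fewer than $B$ such indices belong to $I$. Thus $|Y\cap W_t|\le b$. Also $g(Y\cap W_t)\le\operatorname{vol}(Y)$. Lemma 8 gives regions with the same $t$ that cover $Y\cap W_t$ and have total capacity at most $2\operatorname{vol}(Y)$. Setting their variables to 1, for all blocks, satisfies the remaining constraints and contributes at most $4\operatorname{opt}(I)$. This proves the claim.

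We round an optimal solution of (6) in three steps. First, serve each $i$ with $x_i\ge1/3$ by its minimum cut.

Second, list the regions in nonincreasing order of $t$ and apply Lemma 6. At the step for $(R,t)$, use the number $3y_{R,t}$ for nodes in $R$ and 0 for other nodes. The nodes stopping at this step form a *cell* of *height* $t$, which is contained in $R$. Give each arc, as its level, the largest height of a cell that it leaves, or 0 if it leaves none. By Lemma 6(c), this level is at least $i$ with probability at most $18\sum y_{R,t}$, where the sum is over regions that the arc leaves and that have $t\ge i$. The first two steps together therefore have expected price at most 18 times the value of (6), which is at most $108\operatorname{opt}(I)$.

Third, in each cell of height $t$, apply Lemma 7 to the indices $i\in I$ with $i\le t$ and both ends of $f_i$ in the cell. There are at most $b$ such ends. The cells are disjoint, so their minimum prices sum to at most $\operatorname{opt}(I)$. This step has expected price at most $72\operatorname{opt}(I)$.

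Finally, suppose that $x_i<1/3$. By (6b), the regions with $t\ge i$ that contain one of the two ends of $f_i$ have total $y$-value at least $1/3$. By Lemma 6(b), that end lies in a cell of height at least $i$. No arc of $G_i$ leaves this cell. If the other end is outside the cell, then $i$ is served by the second step. Otherwise it is served by the second and third steps together. ♦

To serve all indices, let $Q=\lceil\log k/\log B\rceil$ and $\lambda_{\max}=\max_i\lambda_i$. For $j=1,\dots,Q$, apply Lemma 9 to
$$I_j=\{i:\ \lambda_{\max}B^{-j}<\lambda_i\le\lambda_{\max}B^{1-j}\}.$$
Serve the remaining indices by their minimum cuts, at a total price of at most $\lambda_{\max}$.

Let $\bar I^*$ be the complement of the set $I^*$ of Property 3. We have $\operatorname{opt}(I_j)\le\mathrm{OPT}+\lambda(I_j\cap\bar I^*)$ and $\lambda_{\max}\le\mathrm{OPT}+\lambda(\bar I^*)$. The expected total price is therefore at most
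$$181\bigl(Q\cdot\mathrm{OPT}+\lambda(\bar I^*)\bigr).\tag{7}$$

For the increase-only version we take $\tau_f=c_f$. Property 3(b) holds with $d^*$ and OPT referring to that version, and $\bar I^*$ is empty. This gives the following theorem; its last assertion uses $B=1+\lceil k^{\varepsilon/2}\rceil$.

**Theorem 2.** *For each integer $B\ge2$, the increase-only version has a randomized algorithm with expected ratio $181\lceil\log k/\log B\rceil$ that runs in time $(B\log k)^{O(B)}$ times a polynomial. In particular, for each fixed $\varepsilon\in(0,1]$, expected ratio $O(1/\varepsilon)$ is attainable in time $\exp(O(k^\varepsilon))$ times a polynomial.*

## 6. CHOOSING THE COSTS OF THE REQUIRED ARCS

We now allow costs to decrease as well. We maintain a *payment* $\pi_f$ for each required arc, initially zero. The target $\tau_f$ is the least value in $\mathcal C$ with $w_f(c_f-\tau_f)\le\pi_f$. An iteration consists of two steps.

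1. Run the algorithm of Section 5 with the current targets, and record the feasible vector given by Property 3(a).
2. If all $\lambda_i$ are zero, stop. Otherwise increase each $\pi_{f_i}$ at rate $\lambda_i$ until some target drops.

We return the best recorded vector.

If $\tau_i=\min\mathcal C$, then $\lambda_i=0$, because some cut contains $f_i$ and no other required arc. Hence each iteration but the last lowers a target, and there are at most $km+1$ iterations. The sequence of targets does not depend on the random choices.

Let $d^*$ be as in Property 2(c). Consider the first iteration in which $\lambda(\bar I^*)\le Q\cdot\mathrm{OPT}$. It exists, since the last iteration qualifies. By (7), its expected deviation on ordinary arcs is at most $362Q\cdot\mathrm{OPT}$. Its deviation on required arcs is at most the total payment made before it.

**Lemma 10.** *The total payment made before this iteration is at most $(1+2\log(2k)/Q)\,\mathrm{OPT}$.*

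**Proof.** In each earlier iteration, $\mathrm{OPT}<\lambda(\bar I^*)/Q$. By Lemma 5(a) and Property 3(b), the total payment grows at rate
$$\lambda(I^*)+\lambda(\bar I^*)\le\bigl(1+2\log(2k)/Q\bigr)\lambda(\bar I^*).$$
Now consider the quantity
$$\Psi=\sum_{f\in F}\min\{\pi_f,\ w_f(c_f-d^*_f)\},$$
which starts at zero and never exceeds OPT. If $f=f_i$ with $i\in\bar I^*$, then $d^*_f$ is a value of $\mathcal C$ below $\tau_f$. Hence $\pi_f<w_f(c_f-d^*_f)$ until the iteration ends. It follows that $\Psi$ grows at a rate of at least $\lambda(\bar I^*)$. Comparing the two rates proves the lemma. ♦

Take $B=2+\lfloor\sqrt{\log k}\rfloor$. Then $(B\log k)^{O(B)}$ is bounded by a polynomial in $k$. Also $Q=\Theta(\log k/\log\log k)$ and $\log(2k)/Q=O(\log\log k)$. We have proved the following theorem.

**Theorem 3.** *The partial inverse spanning tree problem with $k$ required arcs and arbitrary nonnegative weights has a randomized polynomial-time algorithm that always returns a feasible cost vector and has expected approximation ratio $O(\log k/\log\log k)$.*

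## 7. OTHER MEASURES OF DEVIATION

Sections 4 to 6 use only two facts about the objective function. First, it is a sum of terms, one for each arc, that vanish at $c_a$ and do not decrease as $d_a$ moves away from $c_a$. Second, the vector $d^*$ used for comparison has its entries in a known list $\mathcal C$ of polynomial size that contains the original costs.

For the weighted Hamming distance $\sum_{a:\,d_a\ne c_a}w_a$, the original list suffices. We truncate an optimal vector to the range of $\mathcal C$ and round it down to $\mathcal C$. This is feasible by Property 2(b), and it moves no entry that equals its original cost.

For the weighted $L_p$ norm, we minimize $\sum_aw_a|d_a-c_a|^p$. We enlarge the list by the numbers $c_a\pm2^j$, where $2^j$ runs from 1 to the first power of two exceeding the range of the costs. Truncate an optimal vector to that range, round it to the nearest integers, and then round it down to the enlarged list. Each rounding at most doubles $|d_a-c_a|$, so we lose at most a factor 4 in the norm.

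In Section 3, only Lemma 1 depends on the objective function. With $p$th powers, the constant policy gives a solution of value at most $(2D)^pM^DP$. We take $\Delta=(2\rho D)^pM^DP$ and give the vertical arcs weight $3^p\Delta+1$. Each arc of $X$ contributes at least $(D/2)^p$ times its weight, so the resulting policy costs at most $2(4\rho)^pP$. For the Hamming distance we take $\Delta=\rho M^DP$ and obtain a policy of cost at most $2\rho P$. After increasing $C$ accordingly, the rest of the reduction is unchanged.

**Theorem 4.** *Theorem 1 also holds under the Hamming distance and under the $L_p$ norm for each fixed integer $p\ge1$. In randomized polynomial time, the expected ratio $O(\log k/\log\log k)$ is attainable under the weighted Hamming distance, and $O((\log k/\log\log k)^{1/p})$ is attainable under the weighted $L_p$ norm.*
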